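\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sam}{\mathcal{S}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\tower}{\mathrm{tower}}

\title{From Samples to Multicalibration and Back:\\ A Polynomial Inverse Counting Lemma for Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an inverse counting lemma with polynomial bounds for hypergraphs of every uniformity. Suppose that the samples induced by $k$ random vertices of two large hypergraphs are within statistical distance $1/2$. Then, with error $k^{-\Omega(1)}$, the hypergraphs have the same \emph{quotients}, one hierarchy of predictors is \emph{multicalibrated} for both, and both are computed by one function from \emph{pseudorandom seeds}. Each conclusion implies the hypothesis in turn, with a polynomial loss. Earlier results of this kind for hypergraphs gave either no bounds or towers of exponentials. Our notion of regularity extends the intermediate regularity of Dwork, Lee, Lin and Tankala. With Szemer\'edi regularity in its place, $k$ must be of tower type even for graphs.
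\end{abstract}

\section{Introduction}

How much does a small random sample reveal about a large graph? Counting lemmas say that graphs with a common regular structure have similar samples. The converse, called the \emph{inverse counting lemma}, is a foundation of the theory of graph limits. Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi \cite{BCLSV08} proved that graphs whose $k$-vertex subgraph densities agree to within $3^{-k^2}$ are at cut distance at most $22/\sqrt{\log k}$.

For $r$-uniform hypergraphs with $r\ge3$, vertex partitions no longer capture the structure. The triangles of a random graph of density $1/2$ and a random $3$-graph of density $1/8$ look alike on all large vertex sets, but their $4$-vertex samples differ. One must also partition the pairs, the triples, and so on. Elek and Szegedy \cite{ES12} proved an inverse counting lemma for such systems of partitions by an ultraproduct argument, which gives no bounds. In this work we prove one with polynomial bounds for every $r$. Our starting point is the correspondence, developed by Dwork, Lee, Lin and Tankala \cite{DLLT23}, between graph regularity and the fairness notion of multicalibration \cite{HKRR18}.

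\paragraph{A New Definition.}
In \cite{DLLT23}, multicalibration is defined through statistical distance, so that outcomes and distinguishers may both have arbitrary ranges. Applied to predicting the edges of a graph, it yields \emph{intermediate regularity}, a notion between those of Frieze--Kannan and Szemer\'edi. We extend this notion to hypergraphs. Every set of at most $r$ vertices receives a label, and the label of an $r$-set says whether it is an edge. A \emph{model} is a hierarchy of $r$ predictors, the $j$th of which predicts the label of a $j$-set from the labels of its proper subsets. The model is \emph{regular} if each predictor is multicalibrated against distinguishers that also see a bounded amount of arbitrary \emph{leakage} from each proper subset. There will be exponentially many possible labels, but our sample sizes are polynomial in the length of a label.

\paragraph{From Samples to Multicalibration.}
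Our main result is Theorem~\ref{thm:main}. Let $k=(t/\eps)^{C}$, where $C$ depends only on $r$, and suppose that the $k$-vertex samples of two large $r$-graphs are within statistical distance $1/2$. Then one model, with labels of $\mathrm{poly}(t/\eps)$ bits, is regular for both. Moreover, there are a single function $\Phi$ and short \emph{seeds} $\xi(R)$, attached to the small vertex sets $R$ of each hypergraph, such that in both hypergraphs
\[
e\text{ is an edge}\iff \Phi\big((\xi(R))_{\emptyset\ne R\subseteq e}\big)=1,
\]
and the seeds seen on $t$ random vertices are $\eps$-close to independent uniform bits. This is a finite counterpart of the representation and uniqueness theorems for exchangeable arrays \cite{Ald81,Hoo79,Kal05} and hypergraph limits \cite{ES12}. For $r=2$ it gives cut distance $k^{-\Omega(1)}$.

The closest quantitative results come from property testing. Following Lov\'asz and Vesztergombi \cite{LV13}, Karpinski and Mark\'o \cite{KM14,KM15} lift colorings from a sample back to the whole hypergraph, using a sample whose size is a tower of height linear in $r$. Joos, Kim, K\"uhn and Osthus \cite{JKKO17} relate a hypergraph to its samples through strong hypergraph regularity, where Ackermann-type bounds are unavoidable \cite{MS19}. These arguments, like that of \cite{BCLSV08}, compare each object with its own sample. Such a comparison has an inherent exponential cost, since a $k$-vertex sample of a graph can be at cut distance $\Omega(1/\sqrt{\log k})$ from it \cite{KV19}. Carenini and Seth \cite{CS26} recently obtained polynomial bounds for distance estimation in graphs. That problem calls for preserving the optimum of one objective, whereas we must preserve an entire distribution with exponentially large support.

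Our main step is a simulation theorem in the spirit of leakage simulation \cite{JP14}: every labeling of one hypergraph can be imitated on the other. Its proof conditions on a few sampled vertices. This device is familiar from pinning and correlation rounding \cite{Mon08,BRS11,RT12} and from regularization by random vertices \cite{Tao07,Ish06}. Conditioning once gives a random labeling that is correct only on average. We condition a second time, on a fresh sample, and show that this produces a single correct labeling.

\paragraph{From Multicalibration Back to Samples.}
Regular models satisfy a counting lemma in statistical distance, again with polynomial loss. So the local and global descriptions of a hypergraph are polynomially equivalent. In particular, a simple distance defined through quotients is H\"older equivalent to the sampling distance (Corollary~\ref{cor:metric}). The qualitative statement for graphs is due to \cite{BCLSV12}, and the lack of a useful global distance for hypergraphs was pointed out by Zhao \cite{Zha15}. Our counting lemma has additive error and does not yield a removal lemma.

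Finally, we show that the choice of intermediate regularity matters. Szemer\'edi regularity corresponds in \cite{DLLT23} to \emph{strict} multicalibration. For two graphs to share a strictly regular model, their samples may have to agree up to size $\tower(\Omega(\eps^{-2}))$.

\paragraph{Organization.}
Section~\ref{sec:framework} sets up labelings, samples and models. Section~\ref{sec:defs} gives our definitions, states the main theorem and proves the counting lemma. Section~\ref{sec:leak} proves the simulation theorem. Section~\ref{sec:joint} constructs a common regular model and completes the main proof. Section~\ref{sec:strict} gives the lower bound for strict regularity.

\paragraph{General Notation.}
We write $\delta(X,Y)$ for the statistical distance between two random variables or their laws, and $X\approx_\eps Y$ if $\delta(X,Y)\le\eps$. Logarithms, entropy $H$, mutual information $I$ and divergence $\KL$ are in bits. We use Pinsker's inequality in the form $2\delta^2\le\KL$. The uniformity $r\ge2$ is fixed, and the degree of a ``polynomial'' bound may depend on $r$. Unless stated otherwise, $t\ge r$ is an integer and $0<\eps\le1/2$.

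\section{The Hypergraph Prediction Framework}\label{sec:framework}

\paragraph{Hypergraphs and Labelings.}
A \emph{labeling} of a finite set $V$ with \emph{widths} $(b_1,\dots,b_r)$ is a sequence $L=(L_1,\dots,L_r)$ of symmetric functions $L_j:V^j\to\{0,1\}^{b_j}$. Its \emph{total width} is $b_1+\dots+b_r$, and we put $b_{>i}=b_{i+1}+\dots+b_r$. The labeling $(L,F)$ is obtained by concatenating the labels of $L$ and $F$.

An \emph{$r$-graph} is a symmetric function $G:V^r\to\{0,1\}$, which we view as a labeling with widths $(0,\dots,0,1)$. An ordinary hypergraph takes the value $0$ on tuples with a repeated entry. A \emph{labeling of $G$} is a labeling with $L_r=G$. A \emph{blow-up} of $G$ is the $r$-graph on some $V\times[N]$ that ignores second coordinates.

\paragraph{Samples and Quotients.}
A \emph{pattern} $Z$ on $[t]$ assigns a string $Z_A\in\{0,1\}^{b_{|A|}}$ to every $A\subseteq[t]$ with $1\le|A|\le r$. There are at most $t^r$ such sets. We write $Z[S]$ for the restriction of $Z$ to subsets of $S$. For $v\in V^t$, let $L[v]$ be the pattern $A\mapsto L_{|A|}(v_A)$. The \emph{$t$-sample} $\Sam_t(L)$ is the law of $L[v]$ for uniform $v\in V^t$. Blow-ups do not change samples.

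The \emph{quotient} of $L$ is $\Sam_r(L)$. For a labeling of a graph, it records the sizes of the parts of a vertex partition and the densities between them.

\paragraph{Models.}
For $j\le r$ and $v\in V^j$, the \emph{boundary} $\partial L[v]$ is the pattern $L[v]$ with its top entry $L_j(v)$ removed. A \emph{model} is a sequence $p=(p_1,\dots,p_r)$ in which $p_j$ maps each possible boundary on $[j]$ to a distribution on $\{0,1\}^{b_j}$ and is invariant under permutations of $[j]$. Its $t$-sample $\Sam_t(p)$ is generated by labeling the subsets of $[t]$ in order of size, drawing each label afresh from $p_j$ applied to the boundary of the set.

The \emph{canonical model} of $L$ takes $p_j(\sigma)$ to be the law of $L_j(v)$ given $\partial L[v]=\sigma$. Here and below, a label conditioned on an event of probability zero is defined to be the all-zero string.

\paragraph{Two Standard Tools.}
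The first lemma turns random labelings into deterministic ones. The second says that a short string cannot be informative about many independent variables.

\begin{lemma}\label{lem:fix}
Let $L$ be a random labeling of an $n$-element set, with labels of at most $b$ bits. Suppose that $L[u]$ and $L[u']$ are independent whenever the tuples $u,u'$ have no entry in common. Then some value of $L$ has $\Sam_t(L)$ within $2^{bt^r}t/\sqrt n$ of the average distribution $\E\,\Sam_t(L)$.
\end{lemma}

\begin{proof}
Two independent uniform $t$-tuples share an entry with probability at most $t^2/n$. Hence the mass that $\Sam_t(L)$ gives to a fixed pattern has variance at most $t^2/n$. Sum the standard deviations over the at most $2^{bt^r}$ patterns.
\end{proof}

\begin{lemma}\label{lem:short}
Suppose that the law of $(X_1,\dots,X_N,R)$ is pointwise at most twice a product distribution $P^{\otimes N}\otimes\rho$. Let $\Lambda$ be any jointly distributed variable with at most $2^s$ values. Then
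\[
\sum_{i=1}^N\E\,\KL\big(\law(X_i\mid R,\Lambda)\,\|\,P\big)\le s+1 .
\]
\end{lemma}

\begin{proof}
The law of $(X,R,\Lambda)$ is at most $2^{s+1}$ times $P^{\otimes N}\otimes\rho\otimes\mathrm{uniform}$, so its divergence from this product is at most $s+1$. By the chain rule, $\E\,\KL(\law(X\mid R,\Lambda)\|P^{\otimes N})\le s+1$. The divergence from a product distribution is at least the sum of the divergences of the marginals.
\end{proof}

\section{Hypergraph Regularity via Statistical Closeness}\label{sec:defs}

We now give three senses in which two $r$-graphs $G$ and $G'$ can have the same global structure.

\begin{definition}\label{def:quot}
$G$ and $G'$ are \emph{$(w,\eps)$-quotient-close} if, for every labeling $L$ of either one with total width at most $w$, the other has a labeling $L'$ with the same widths and $\Sam_r(L)\approx_\eps\Sam_r(L')$.
\end{definition}

\begin{definition}\label{def:reg}
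Let $L$ be a labeling of $V$ and $p$ a model, both with widths $(b_1,\dots,b_r)$. We say that $p$ is \emph{$(w,\eps)$-regular for $L$} if for every $j\in[r]$ and every labeling $F$ of $V$ with widths $f_i\le w\,b_{>i}$,
\begin{equation}\label{eq:reg}
\big(\partial F[v],\,\partial L[v],\,L_j(v)\big)\approx_\eps\big(\partial F[v],\,\partial L[v],\,\tilde o\big),
\end{equation}
where $v\in V^j$ is uniform and $\tilde o\sim p_j(\partial L[v])$. We call $F$ the \emph{leakage}. A model is $(w,\eps)$-regular for $G$ if it is $(w,\eps)$-regular for some labeling of $G$.
\end{definition}

\begin{definition}\label{def:seed}
A function $\Phi$ \emph{$(t,\eps)$-generates} $G$ if there is a labeling $\xi$ of the vertex set, called the \emph{seeds}, such that $\Sam_t(\xi)$ is $\eps$-close to the uniform distribution on patterns and $G(v)=\Phi(\xi[v])$ for every $r$-tuple $v$ of distinct vertices.
\end{definition}

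\begin{theorem}[Inverse counting lemma]\label{thm:main}
For every $r\ge2$ there is a constant $C$ with the following property. Let $k\ge(t/\eps)^C$, and let $G,G'$ be $r$-graphs, each with at least $2^k$ vertices, such that $\Sam_k(G)\approx_{1/2}\Sam_k(G')$. Then:
\begin{itemize}
\item[(a)] $G$ and $G'$ are $(t,\eps)$-quotient-close.
\item[(b)] One model, of total width at most $(t/\eps)^C$, is $(t,\eps)$-regular for both.
\item[(c)] One function $(t,\eps)$-generates both, from seeds of total width at most $(t/\eps)^C$.
\end{itemize}
\end{theorem}

The size assumption can always be met by passing to blow-ups. By inclusion--exclusion, the assumption on samples holds whenever the homomorphism densities of all $k$-vertex hypergraphs in $G$ and $G'$ agree to within $3^{-k^r}$.

We have not optimized $C$, but some polynomial loss is necessary. Cliques on fractions $1/2$ and $1/2+\eta$ of the vertices have edge densities differing by $\Omega(\eta)$, while their $k$-samples are $1/2$-close for $k$ up to $\Omega(\eta^{-2})$.

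\subsection{Relationships Among Definitions}

The proof of Theorem~\ref{thm:main} follows the chain
\[
\text{close samples}\ \overset{\ref{thm:sim}}{\Longrightarrow}\ \text{close quotients}\ \overset{\ref{thm:joint}}{\Longrightarrow}\ \text{common model}\ \overset{\ref{thm:seed}}{\Longrightarrow}\ \text{common generator}.
\]
The chain closes up: if one function $(t,\eps)$-generates two $r$-graphs with at least $n$ vertices each, then their $t$-samples are within $2\eps+t^2/n$. The next theorem also leads directly from a common model back to close samples, with no restriction on sizes or widths.

\begin{theorem}[Counting lemma]\label{thm:count}
If $p$ is $(t^r,\eps)$-regular for $L$, then $\delta(\Sam_t(L),\Sam_t(p))\le t^r\eps$.
\end{theorem}

\begin{proof}
List the nonempty subsets of $[t]$ of size at most $r$ as $A_1,A_2,\dots$, in order of size. Let $v\in V^t$ be uniform. The $m$th hybrid gives $A_1,\dots,A_m$ their labels in $L[v]$ and generates the remaining labels from $p$. It suffices to show that hybrids $m-1$ and $m$ are $\eps$-close.

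Let $A=A_m$, and fix the coordinates of $v$ outside $A$. For $u\in V^i$, define
\[
F_i(u)=\big(L_{i+|D|}(u,v_D)\ :\ \emptyset\ne D\subseteq[t]\setminus A,\ i+|D|\le r\big).
\]
This function is symmetric and has width at most $t^rb_{>i}$. Every earlier set meets $A$ in a proper subset of $A$, so its label is determined by $\partial F[v_A]$, $\partial L[v_A]$ and the fixed coordinates. The two hybrids therefore arise by applying one random map to the two sides of \eqref{eq:reg}.
\end{proof}

\begin{theorem}\label{thm:seed}
Let $p$ be a model with $b_r=1$ and total width at most $B$, and let $d=\lceil B+\log(1/\eps)\rceil$. There is a function $\Phi$ that $(t,\eps')$-generates, from seeds of $d$ bits each, every $n$-vertex $r$-graph for which $p$ is $(t^r,\eps)$-regular. Here
\[
\eps'=2t^r\eps+t^2/n+2^{dt^r}t/\sqrt n .
\]
\end{theorem}

\begin{proof}
Given a distribution $q$ on $\ell\le2^B$ labels, assign $1+\lfloor(2^d-\ell)q(o)\rfloor$ strings of $\{0,1\}^d$ to each label $o$, and assign the leftover strings arbitrarily. This defines a \emph{surjection} under which the image of a uniform string is within $\ell/2^d\le\eps$ of $q$. Fix one such map for each $q$, and let $g_j(\sigma,\cdot)$ be the map for $q=p_j(\sigma)$. Let $\bar p$ be the model that applies these maps to uniform strings. Then $\delta(\Sam_t(\bar p),\Sam_t(p))\le t^r\eps$. Applying the maps in order of size turns a pattern of seeds into a pattern of labels. Let $\Phi$ output the top label of the resulting pattern on $[r]$.

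Now let $p$ be $(t^r,\eps)$-regular for a labeling $L$ of $G$. Independently for each set $R$ of $j\le r$ vertices, choose $\xi(R)$ uniformly among the strings that $g_j(\partial L[R],\cdot)$ maps to $L_j(R)$. Give the zero seed to tuples with repeated entries. By induction on $j$, the seeds reproduce $L$ on all tuples of distinct vertices. In particular, $G(v)=\Phi(\xi[v])$ on these tuples.

For $u\in V^t$ with distinct entries, $\xi[u]$ is a uniformly random seed pattern among those that produce $L[u]$. This random map sends $\Sam_t(\bar p)$ exactly to the uniform distribution. By Theorem~\ref{thm:count}, $\E\,\Sam_t(\xi)$ is therefore within $2t^r\eps+t^2/n$ of uniform. Lemma~\ref{lem:fix} finishes the proof.
\end{proof}

\subsection{Relationships to Prior Definitions}

In \cite{DLLT23}, a predictor $\tilde p$ is $(\mathcal C,\eps)$-multicalibrated if $(c_v,o^*_v,\tilde p_v)\approx_\eps(c_v,\tilde o_v,\tilde p_v)$ for all $c\in\mathcal C$. Here $v$ is a random individual with true outcome $o^*_v$ and modeled outcome $\tilde o_v\sim\tilde p_v$. Condition \eqref{eq:reg} is exactly this definition for the population $V^j$, with
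\[
o_v^*=L_j(v),\qquad \tilde p_v=p_j(\partial L[v]),\qquad c_v=(\partial F[v],\partial L[v]).
\]

For a graph, a labeling is a vertex partition $(V_a)$, and the canonical model predicts the density $d(V_a,V_b)$. With $w=2$ the leakage is $(\mathbf 1_S,\mathbf 1_T)$ for two vertex sets $S,T$. The largest distance in \eqref{eq:reg} then lies between $1$ and $16$ times
\[
\frac1{|V|^2}\max_{S,T\subseteq V}\sum_{a,b}\Big|e(S\cap V_a,T\cap V_b)-d(V_a,V_b)|S\cap V_a||T\cap V_b|\Big|,
\]
where $e(\cdot,\cdot)$ counts ordered adjacent pairs. This quantity measures intermediate regularity in \cite{DLLT23}. It also appears as the cut-$\mathcal P$-norm in \cite{KM14}.

The budget $w\,b_{>i}$ in Definition~\ref{def:reg} depends only on the levels above $i$. This is enough for the counting lemma, and it prevents the width of a level from feeding back into itself when labelings are refined.

\section{Leakage Simulation from Samples}\label{sec:leak}

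In this section we show that if two structures have similar samples, then auxiliary labels on the first can be simulated on the second.

\begin{theorem}[Simulation]\label{thm:sim}
There is a constant $C_0=C_0(r)$ with the following property. Let $L,F$ be labelings of $V$ whose total widths sum to at most $b$, where $b\ge1$. Let $L'$ be a labeling of $V'$ with the same widths as $L$. Suppose that
\[
k\ge(tb/\eps)^{C_0},\qquad |V'|\ge2^k,\qquad \Sam_k(L)\approx_{1/2}\Sam_k(L').
\]
Then $V'$ has a labeling $F'$, with the same widths as $F$, such that $\Sam_t(L,F)\approx_\eps\Sam_t(L',F')$.
\end{theorem}

The idea is as follows. By coupling the two samples, we can copy $F$ onto a sample from $V'$. Lemma~\ref{lem:round} extends such a labeled sample to all of $V'$, after conditioning on a few \emph{anchor} vertices and their labels. However, the identity of an anchor carries an unbounded amount of information, so the conditioning might change the law of the labels completely. Only the average over the anchors is known to be right. We therefore draw a fresh sample from the resulting random labeling and apply the lemma again. The new anchors are independent of the labeled sample on the other vertices. Only their labels can bias it, and these are short.

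\subsection{Extending a Labeled Sample}

Let $v\in V^k$ be a random tuple and $Z$ a random pattern on $[k]$. We call $(v,Z)$ \emph{exchangeable} if its law is unchanged when a permutation of $[k]$ is applied to both.

\begin{lemma}\label{lem:round}
For $b\ge1$ there is an integer $s=s(t,b,\eps)$, polynomial in $tb/\eps$, with the following property. Let $k\ge s$ and $|V|\ge2^s$. Let $(v,Z)$ be exchangeable, with the law of $v$ at most twice the uniform distribution on $V^k$. Let $L$ be a labeling of $V$, and suppose that the total widths of $L$ and $Z$ sum to at most $b$. Write $T=[t]$.

Then there are a fixed set $S\subseteq[k]\setminus T$ with $b|S|^r\le s$ and, for each value of $\omega=(v_S,Z[S])$, a labeling $F^\omega$ of $V$ with the widths of $Z$, such that
\[
\E_\omega\,\delta\Big(\Sam_t(L,F^\omega),\ \law\big(L[v_T],Z[T]\ \big|\ \omega\big)\Big)\le\eps .
\]
\end{lemma}

\begin{proof}
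Put $\eta=\eps^2/(16rt^r)$ and $m_r=0$. For $j=r,\dots,1$, define
\[
N_j=\big\lceil(b(m_j+1)^r+1)/\eta\big\rceil,\qquad m_{j-1}=m_j+tN_j .
\]
Let $s$ be the least integer satisfying
\begin{equation}\label{eq:s}
s\ge t+m_0+(4t/\eps)^2(bm_0^r+1),\qquad t^22^{-s}+2^{bt^r}t\,2^{-s/2}\le\eps/2 .
\end{equation}
These numbers are all polynomial in $tb/\eps$.

Consider any $S\subseteq[k]\setminus T$ with $|S|\le m_0$. Apply Lemma~\ref{lem:short} to the variables $(v_i)_{i\notin S}$, with $R=v_S$ and $\Lambda=Z[S]$. The terms of the sum are equal by exchangeability, so
\begin{equation}\label{eq:vertex}
I(v_1;\omega)\le\E_\omega\KL\big(\law(v_1\mid\omega)\,\|\,\mathrm{uniform}\big)\le\frac{bm_0^r+1}{k-m_0}\le\Big(\frac\eps{4t}\Big)^2 .
\end{equation}

\medskip\noindent\textbf{Extended labels.}
Given $\mathbf n=(n_1,\dots,n_r)$ with $0\le n_j\le tN_j$, choose disjoint blocks $J_1,\dots,J_r\subseteq[k]\setminus T$ with $|J_j|=n_j$. Let $S_j=J_{j+1}\cup\dots\cup J_r$ for $0\le j\le r$, so that $|S_j|\le m_j$, and let $S=S_0$. For $A\subseteq T$ with $|A|\le r$, define $Y_A$ to be the list
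\[
\big(Z_{A\cup D}\ :\ D\subseteq S_{|A|},\ 1\le|A\cup D|\le r\big),
\]
together with $v_a$ if $A=\{a\}$, and together with $v_S$ if $A=\emptyset$. Thus $Y_\emptyset=\omega$. Let $\partial Y_A$ consist of all $Y_{A'}$ with $A'\subsetneq A$, including $A'=\emptyset$. For $|A|=j\ge1$, put
\[
h_j(\mathbf n)=I(Y_A;\partial Y_A).
\]
By exchangeability, this does not depend on the choice of $A$ or of the blocks. Increasing $n_j$ leaves $Y_A$ unchanged and enlarges $\partial Y_A$, so $h_j$ is nondecreasing in $n_j$. The entries of $Z$ in $Y_A$ have at most $b(m_j+1)^r$ bits in all. Using \eqref{eq:vertex} for the extra entry when $j=1$, we obtain
\[
0\le h_j(\mathbf n)\le b(m_j+1)^r+1\le\eta N_j .
\]

Let $\Delta_j$ be the increase in $h_j$ when $t$ is added to $n_j$. Choose each $n_j$ independently and uniformly from $\{0,t,\dots,(N_j-1)t\}$. Telescoping in $n_j$, with the other coordinates fixed, gives $\E\Delta_j\le\eta$. We fix $\mathbf n$ with $\sum_j\Delta_j\le r\eta$, and this fixes $S$.

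\medskip\noindent\textbf{Approximate independence.}
For $|A|=j\ge1$, let $W_A$ consist of all $Y_{A'}$ with $A'\subseteq T$, $A'\ne A$ and $|A'|\le j$. We claim that
\begin{equation}\label{eq:indep}
I(Y_A;W_A\mid\partial Y_A)\le\Delta_j .
\end{equation}
Add the $t-j$ indices of $T\setminus A$ to the block $J_j$, and let $\partial^+Y_A$ be the resulting enlarged boundary of $A$. Take a set $A'$ occurring in $W_A$. The intersection $A''=A'\cap A$ is a proper subset of $A$. An entry $Z_{A'\cup D}$ of $Y_{A'}$ has $D\subseteq S_{|A'|}\subseteq S_{|A''|}$. Its index set is thus the union of $A''$ and a subset of $S_{|A''|}\cup(T\setminus A)$, so the entry belongs to the enlarged label of $A''$. The vertices $v_a$ with $a\in T\setminus A$ belong to the enlarged label of $\emptyset$, and all other vertices in $W_A$ already occur in $\partial Y_A$.

Hence $\partial^+Y_A$ determines $W_A$, which in turn contains $\partial Y_A$. The left side of \eqref{eq:indep} is therefore at most $I(Y_A;\partial^+Y_A)-h_j(\mathbf n)$. By exchangeability and monotonicity, this is at most $\Delta_j$, proving the claim.

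Given $\omega$, let $Q_\omega$ be the distribution that generates the $Y_A$, for nonempty $A$, in order of size, drawing each afresh from its true conditional law given $\partial Y_A$. The sets preceding $A$ all occur in $W_A$. So the chain rule and \eqref{eq:indep} give
\[
\E_\omega\KL\big(\law((Y_A)_A\mid\omega)\,\|\,Q_\omega\big)\le t^r\cdot r\eta=\eps^2/16 .
\]
The expected statistical distance between these laws is then at most $\eps/4$.

Let $Q'_\omega$ be the same process, except that the vertices $v_a$, $a\in T$, are drawn uniformly and independently. The rest of $Y_{\{a\}}$ is then drawn from its conditional law given $(v_a,\omega)$. By \eqref{eq:vertex}, we have $\E_\omega\delta(Q_\omega,Q'_\omega)\le t\cdot\eps/(4t)=\eps/4$.

\medskip\noindent\textbf{Labeling all of $V$.}
By exchangeability, the rule that $Q'_\omega$ uses to generate $Y_A$ is the same for all sets of a given size, and it is invariant under permutations of $A$. We can therefore run these rules on all subsets of $V$ of size at most $r$, in order of size and with fresh randomness for each subset. Let $F$ give each subset the entry of its extended label indexed by $D=\emptyset$, and give the zero label to tuples with repeated entries.

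For $u\in V^t$ with distinct entries, $F[u]$ has the law of $Z[T]$ under $Q'_\omega$ given $v_T=u$. So $\E_F\Sam_t(L,F)$ is within $t^2/|V|$ of the law of $(L[v_T],Z[T])$ under $Q'_\omega$. For fixed $\omega$, the labels on disjoint tuples are independent. By Lemma~\ref{lem:fix} and \eqref{eq:s}, some value $F^\omega$ of $F$ has $\Sam_t(L,F^\omega)$ within $\eps/2$ of that law. The three errors sum to $\eps$.
\end{proof}

\subsection{Conditioning Twice}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Set
\[
s=s(t,b,\eps/3),\qquad N=\lceil9(s+1)/\eps^2\rceil,\qquad K=Nt,\qquad\gamma=\eps/6 .
\]
Choose $C_0$ so that $k$ is at least each of $s$, $s(K,b,\gamma/2)$ and $K\lceil4/\gamma^2\rceil$.

\medskip\noindent\textbf{A labeling that is correct on average.}
Couple uniform tuples $x\in V^k$ and $v\in(V')^k$ so that $L[x]=L'[v]$ with probability at least $1/2$. Condition on this event, and apply one uniformly random permutation to both tuples. Now $L[x]=L'[v]$ always holds, the laws of $x$ and $v$ are each at most twice uniform, and $(v,F[x])$ is exchangeable.

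Apply Lemma~\ref{lem:short} to $\lfloor k/K\rfloor$ disjoint blocks of $K$ coordinates of $x$, with $R$ and $\Lambda$ trivial. The blocks have the same law, so $x_{[K]}$ is $\gamma/2$-close to uniform. Therefore
\[
\big(L'[v_{[K]}],F[x_{[K]}]\big)=(L,F)[x_{[K]}]\approx_{\gamma/2}\Sam_K(L,F).
\]
Now apply Lemma~\ref{lem:round} to $(v,F[x])$ and $L'$, with parameters $(K,b,\gamma/2)$, and average over $\omega$. We obtain a random labeling $F^*$ of $V'$ with
\begin{equation}\label{eq:avg}
\E\,\Sam_K(L',F^*)\approx_\gamma\Sam_K(L,F).
\end{equation}

\medskip\noindent\textbf{A single correct labeling.}
Draw $u\in(V')^{K+s}$ uniformly and independently of $F^*$. The pair $(u,F^*[u])$ is exchangeable. Apply Lemma~\ref{lem:round} to it and $L'$, with parameters $(t,b,\eps/3)$. This gives a set $S$ of size at most $s$, a new variable $\omega=(u_S,F^*[u_S])$, and labelings $F^\omega$. Choose disjoint $t$-sets $T_1=[t],T_2,\dots,T_N$ outside $S$, and let $X_i=(L',F^*)[u_{T_i}]$. The lemma says that
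\begin{equation}\label{eq:second}
\E_\omega\,\delta\big(\Sam_t(L',F^\omega),\law(X_1\mid\omega)\big)\le\eps/3 .
\end{equation}

Let $P=\Sam_t(L,F)$. Under $\Sam_K(L,F)$, the restrictions to disjoint $t$-sets are independent with law $P$. So \eqref{eq:avg} shows that the law $\mu$ of $X=(X_1,\dots,X_N)$ is $\gamma$-close to $P^{\otimes N}$. Using an independent coin, let $\mathcal E$ be an event that occurs with probability $\min\{1,P^{\otimes N}(X)/\mu(X)\}$ given $X$. Then $\Pr[\mathcal E]\ge1-\gamma\ge1/2$.

The anchors $u_S$ are independent of $X$ and the coin. Hence, given $\mathcal E$, the law of $(X,u_S)$ is at most twice $P^{\otimes N}\otimes\mathrm{uniform}$. The pattern $F^*[u_S]$ has at most $s$ bits. By Lemma~\ref{lem:short} and Pinsker's inequality, some $i$ satisfies
\[
\delta\big(\law(X_i,\omega\mid\mathcal E),\ P\otimes\law(\omega\mid\mathcal E)\big)\le\sqrt{(s+1)/N}\le\eps/3 .
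\]
Removing the conditioning on $\mathcal E$ moves each side by at most $\gamma$. Moreover, $(X_i,\omega)$ has the same law as $(X_1,\omega)$. It follows that
\[
\E_\omega\,\delta\big(\law(X_1\mid\omega),P\big)\le\eps/3+2\gamma=2\eps/3 .
\]
Together with \eqref{eq:second}, this gives $\E_\omega\delta(\Sam_t(L',F^\omega),P)\le\eps$. Take $F'=F^\omega$ for a value of $\omega$ that is no worse than average.
\end{proof}

\section{Multicalibrating Two Hypergraphs at Once}\label{sec:joint}

It remains to pass from close quotients to a common regular model. We use the entropy form of the energy increment argument, due to Tao \cite{Tao06}, with one potential for each level. The potentials depend only on the quotient, so we can move between the two hypergraphs while refining.

\begin{theorem}\label{thm:joint}
Let $w\ge1$, and put
\[
B=(2w/\eps^2)^{2^{r-1}},\qquad\gamma=\big(\eps^4/(2^{r+3}B^2)\big)^2 .
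\]
If $G$ and $G'$ are $(B,\gamma)$-quotient-close, then some model of total width at most $B$ is $(w,2\eps)$-regular for both.
\end{theorem}

Taking $G=G'$ gives a regularity lemma in which the number of parts is singly exponential in $\mathrm{poly}(w/\eps)$, for every $r$.

\begin{proof}
We maintain labelings $L$ of $G$ and $L'$ of $G'$ with equal widths and $\gamma$-close quotients, starting from $L=G$ and $L'=G'$. Suppose that the canonical model of one of them, say $L$, is not $(w,\eps)$-regular for it. Let $j$ and $F$ violate \eqref{eq:reg}. A \emph{step at level $j$} appends $F_i$ to $L_i$ for all $i<j$. It then discards $L'$ and replaces it with a labeling of $G'$ whose quotient is $\gamma$-close to the new quotient of $L$. The replacement exists provided the total width is at most $B$.

Define $\Psi_i=H(L_i(v)\mid\partial L[v])$ for uniform $v\in V^i$, evaluated on whichever labeling is being refined. Initially $\Psi_i\le b_i$. The potentials change as follows.
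\begin{itemize}
\item A refinement at level $j$ lowers $\Psi_j$ by $I(L_j(v);\partial F[v]\mid\partial L[v])$. This is the divergence between the two sides of \eqref{eq:reg}, so it exceeds $2\eps^2$.
\item The same refinement does not raise $\Psi_i$ for $i>j$. For $i<j$, it raises $\Psi_i$ by at most the number of bits appended to $L_i$.
\item Switching to the other labeling changes each $\Psi_i$ by at most $\eps^4/(2B)$. Indeed, $\Psi_i$ is a difference of two entropies of strings of at most $2^rB$ bits. By Fano's inequality applied to an optimal coupling, each entropy changes by at most $2^rB\gamma+2\sqrt\gamma\le2^{r+1}B\sqrt\gamma$.
\end{itemize}

We show by induction that the total width is at most $B$ after each of the first $2B/\eps^2$ refinements. Let $M_j$ count the refinements so far at level $j$, and let $b_j$ be the current widths. The earlier switches have changed each potential by at most $\eps^2$ in all, so
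\[
0\le\Psi_j\le b_j-2\eps^2M_j+\eps^2 .
\]
Since $M_j$ is a nonnegative integer, this gives $M_j\le b_j/\eps^2$. For $i<r$, the width $b_i$ grows only in steps at levels above $i$, each time by at most $wb_{>i}$. Hence $b_i\le wb_{>i}^2/\eps^2$.

Writing $a=2w/\eps^2$, we get $a\,b_{>i-1}\le(a\,b_{>i})^2$. As $b_{>r-1}=1$, the total width $b_{>0}$ is at most $a^{2^{r-1}}=B$, which completes the induction. It also follows that $\sum_jM_j\le B/\eps^2$, so the process stops within that many steps.

When it stops, the canonical models $p$ of $L$ and $p'$ of $L'$ are $(w,\eps)$-regular for their own labelings. Since the quotients are $\gamma$-close, the triangle inequality gives
\[
\E_v\,\delta\big(p_j(\partial L'[v]),p'_j(\partial L'[v])\big)\le2\gamma
\]
for every $j$. So $p$ is $(w,\eps+2\gamma)$-regular for $L'$, and $2\gamma\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
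Let $w=t^r$ and $\eps_0=\eps/(8t^r)$, and let $B,\gamma$ be the parameters of Theorem~\ref{thm:joint} for $(w,\eps_0)$. Both $B$ and $1/\gamma$ are polynomial in $t/\eps$. Every labeling of $G$ has the form $(G,F)$, and likewise for $G'$. So for large $C$, Theorem~\ref{thm:sim} with parameters $(r,B,\gamma)$, applied in both directions, shows that $G$ and $G'$ are $(B,\gamma)$-quotient-close. This implies (a).

Theorem~\ref{thm:joint} now gives a model of total width at most $B$ that is $(t^r,2\eps_0)$-regular for both, which implies (b). Finally, apply Theorem~\ref{thm:seed} to this model with error $2\eps_0$. The first term of $\eps'$ equals $\eps/2$. The other two sum to at most $\eps/2$ for large $C$, because $n\ge2^k$ and $d$ is polynomial in $t/\eps$. This proves (c).
\end{proof}

\subsection{Distances Between Hypergraphs}

We record two consequences that need no assumption on the number of vertices. Let $\mathcal Q_w(G)$ be the set of quotients of labelings, of total width at most $w$, of blow-ups of $G$. Quotients with different widths are at statistical distance $1$. Define
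\begin{align*}
d_{\mathrm{samp}}(G,G')&=\inf\big\{\eps\in(0,1]:\Sam_{\lfloor1/\eps\rfloor}(G)\approx_\eps\Sam_{\lfloor1/\eps\rfloor}(G')\big\},\\
d_{\mathrm{quot}}(G,G')&=\inf\big\{\eps\in(0,1]:\mathcal Q_{1/\eps}(G)\text{ and }\mathcal Q_{1/\eps}(G')\text{ are within Hausdorff distance }\eps\big\}.
\end{align*}
Both are pseudometrics. The first metrizes convergence of subhypergraph densities. The second refers only to the sizes and edge densities of the cells of partitions.

\begin{corollary}\label{cor:metric}
There is $C=C(r)$ such that $d_{\mathrm{quot}}\le C\,d_{\mathrm{samp}}^{1/C}$ and $d_{\mathrm{samp}}\le C\,d_{\mathrm{quot}}^{1/C}$ on all pairs of $r$-graphs.
\end{corollary}

\begin{proof}
Let $k=\lceil(r/\eps^2)^{C_0}\rceil$. If $d_{\mathrm{samp}}<1/k$, then Theorem~\ref{thm:sim}, with a large blow-up as the target, gives $d_{\mathrm{quot}}\le\eps$.

For the other direction, take $B,\gamma$ from Theorem~\ref{thm:joint} with $w=t^r$ and $\eps=1/(4t^{r+1})$, and suppose that $d_{\mathrm{quot}}<\gamma$. Note that $1/\gamma\ge B$. The proof of that theorem applies unchanged if each replacement labeling lives on a new blow-up. So one model is $(t^r,2\eps)$-regular for a blow-up of $G$ and a blow-up of $G'$. By Theorem~\ref{thm:count}, the $t$-samples are within $4t^r\eps=1/t$, and so $d_{\mathrm{samp}}\le1/t$.
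\end{proof}

\begin{corollary}
There is $c>0$ such that any two graphs whose $k$-samples are $1/2$-close are at cut distance $O(k^{-c})$, in the sense of \cite{BCLSV08}.
\end{corollary}

\begin{proof}
Blow-ups preserve cut distance, so for large $k$ we may apply Theorem~\ref{thm:main}(b) with $t=2$ and $\eps=2k^{-1/C}$. View the model as a weighted graph with vertex weights $p_1$ and edge weights $p_2$. Condition \eqref{eq:reg} for $j=2$ puts each graph within $\eps$, in cut norm, of its matrix of predictions. The condition for $j=1$ shows that changing the vertex weights to $p_1$ costs at most $2\eps$. So both graphs are within $3\eps$ of the model.
\end{proof}

\section{Strict Multicalibration Requires Tower-Type Samples}\label{sec:strict}

Strict multicalibration lets the distinguisher be chosen separately on each level set. For graphs, the corresponding requirement on a model is the following.

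\begin{definition}
Let $r=2$. A model $p$ is \emph{strictly $\eps$-regular} for $G$ if there is a vertex partition $(V_a)$, indexed by the vertex labels of $p$, such that $(|V_a|/|V|)_a\approx_\eps p_1$ and
\[
\sum_{a,b}\ \max_{S\subseteq V_a,\,T\subseteq V_b}\big|e(S,T)-p_2(a,b)|S||T|\big|\le\eps|V|^2 .
\]
Here $p_2(a,b)$ denotes the predicted probability of an edge.
\end{definition}

With the true densities in place of $p_2$, this sum is the \emph{irregularity} of the partition. Let $\tower(h)$ denote a tower of twos of height $h$. Fox and Lov\'asz \cite{FL17} proved that there is $c_0>0$ such that, for all small $\eps$, some graph has no partition of irregularity at most $\eps|V|^2$ with fewer than $\tower(\lfloor c_0/\eps^2\rfloor)$ parts. We deduce that Theorem~\ref{thm:main}(b) fails for strict regularity, even if the model may be arbitrarily wide.

\begin{theorem}
For all small $\eps$, there are $k=\tower(\Omega(\eps^{-2}))$ and graphs $G,G_0$, each with at least $2^k$ vertices, such that $\Sam_k(G)\approx_{1/k}\Sam_k(G_0)$ but no model is strictly $\eps$-regular both for $G$ and for a blow-up of $G_0$.
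\end{theorem}

\begin{proof}
Let $G$ be the Fox--Lov\'asz graph for the parameter $16\eps$, with vertex set $V$. Put $h=\lfloor c_0/(16\eps)^2\rfloor$, $k=\tower(h-3)$ and $N=2^{4k^2}$. The partition into singletons has irregularity zero, so $|V|\ge\tower(h)\ge2^k$.

Draw $x_1,\dots,x_N\in V$ uniformly and independently, and set $G_0(i,j)=G(x_i,x_j)$. The average $k$-sample of $G_0$ is within $k^2/N$ of $\Sam_k(G)$. By Lemma~\ref{lem:fix}, we can fix $G_0$ so that the two $k$-samples are within $k^2/N+k2^{-k^2}\le1/k$.

Suppose that $p$ is strictly $\eps$-regular for $G$ with partition $(V_a)$, and for a blow-up of $G_0$ with partition $(V'_a)$. Let $\beta$ and $\beta'$ be the two distributions of part sizes, so that $\beta\approx_{2\eps}\beta'$. Let $\theta_a$ be the distribution on $[N]$ of the vertex underlying a random element of $V_a'$, chosen arbitrarily if $V'_a$ is empty. The density between nonempty parts $V_a'$ and $V_b'$ is $\theta_a^\top G_0\theta_b$. Hence
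\[
\E_{a,b\sim\beta'}\big|p_2(a,b)-\theta_a^\top G_0\theta_b\big|\le\eps .
\]
Round each $\theta_a$ to a point $\hat\theta_a$ of an $\eps$-net, of size at most $(3/\eps)^N$, for the distributions on $[N]$. Rounding costs at most $2\eps$, and replacing $\beta'$ by $\beta$ costs at most $4\eps$. So
\[
\E_{a,b\sim\beta}\big|p_2(a,b)-\hat\theta_a^\top G_0\hat\theta_b\big|\le7\eps .
\]

Now merge the parts $V_a$ of $G$ that have the same $\hat\theta_a$. The number $\hat\theta_a^\top G_0\hat\theta_b$ is constant on each pair of merged parts. By the triangle inequality, the irregularity of the merged partition, measured against these constants, is at most $8\eps|V|^2$. Measuring it against the true densities at most doubles it. Thus $G$ has a partition of irregularity at most $16\eps|V|^2$ with at most $(3/\eps)^N$ parts. For small $\eps$, this number is less than $2^{2^{2^k}}=\tower(h)$, a contradiction.
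\end{proof}

\end{document}
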